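# Density of states correlations in the Lévy Rosenzweig–Porter model at the miniband scale: a rigorous solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the global density-of-states correlation function $R(\omega)$ of the Lévy Rosenzweig–Porter ensemble at the scale of the miniband width $\Gamma_0$. We allow real or complex hopping with a symmetric law of tail index $1<\mu<2$, assume a smooth density of diagonal entries, and cover the whole non-ergodic range $\Delta\ll\Gamma_0\ll W$. We prove that level counts in windows of width $\Gamma_0\lesssim\ell\ll W$ are asymptotically Gaussian, and we compute their variance. After smearing over the window, $R(\omega)=1+(\Delta/\pi\Gamma_0)F(\omega/\Gamma_0)$, where $F$ is the cosine transform of an explicit convergent series. If the hopping scales as a power of $N$ and its tail converges at a power rate, the result extends down to $\ell=N^{-c}\Gamma_0$ for some $c>0$.

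The function $F$ corrects the saddle-point formula of Safonova, Lunkin and Feigel'man, which has the form of the *local* correlator. With $\theta=2-2/\mu$, the global plateau is $1+\sin(\pi\theta)/\pi\theta$ times the local one, and the global tail is $\theta$ times the local one. The level compressibility depends on $\mu$ and differs from that of the Gaussian model. Frequencies of order $\sqrt{\Delta\Gamma_0}$ and below are not treated.

## 1 Introduction

Few exact results describe how a disordered many-body system ceases to thermalize, so random matrix models are used as a guide. The Rosenzweig–Porter (RP) ensemble is the simplest one with a non-ergodic extended phase [2]. For hopping with finite moments, its eigenvectors are understood rigorously [3,4]. Broadly distributed many-body matrix elements motivate the Lévy-RP ensemble [5], in which the hopping has tail index $\mu$ and typical size $N^{-\gamma/\mu}$.

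For $1<\mu<2$ the model has three energy scales: the bandwidth $W$, the level spacing $\Delta\sim W/N$, and the miniband width $\Gamma_0\sim N^{(1-\gamma)/(\mu-1)}$. The non-ergodic extended phase is the range $\Delta\ll\Gamma_0\ll W$, that is, $1<\gamma<\mu$ [5].

Lunkin and Tikhonov [6] used cavity equations to find the distribution of level widths and the correlator of the local density of states (DoS). Safonova, Lunkin and Feigel'man [1] calculated the global correlator $R(\omega)$ by supersymmetry. Above the Thouless energy $E_{Th}\sim\sqrt{\Delta\Gamma_0}$ their answer has the form of the local correlator. Below $\Gamma_0$ it has the Gaussian RP form [7], with a plateau given by the mean decay time. Both calculations are non-rigorous. The level compressibility at the miniband scale was conjectured to be universal in [8]. Ref. [9] derives this by replicas for finite-variance and rotationally invariant hopping, and states that Lévy hopping gives the same function.

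Rigorous results exist for neighbouring problems: mesoscopic fluctuations with Gaussian hopping [10], and macroscopic fluctuations [11] and microscopic statistics [12] of pure Lévy matrices. They do not cover a miniband of the Lévy-RP model.

Here we solve that problem under the assumptions of Sec. 2.1. Let $r$ be a one-sided stable variable of index $\mu/2$, and let $w(\varkappa)$ be the self-consistent width of [6] at imaginary frequency $\varkappa$, both in units of $\Gamma_0$. We prove that, after smearing over a window of width $\ell\asymp\Gamma_0$,

$$
R(\omega)=1+\frac{\Delta}{\pi\Gamma_0}\,\mathrm{Re}\,\frac{d}{d\varkappa}\big\langle\ln\big(\varkappa+w(\varkappa)r\big)\big\rangle\Big|_{\varkappa=0-i\omega/\Gamma_0}. \tag{1}
$$

The local correlator is obtained by differentiating at fixed $w$. The term containing $w'$ is absent from [1]. It vanishes at $\mu=2$, but for $\mu<2$ it changes both the plateau and the tail at leading order. We also prove a central limit theorem, including for sharp level counts. Our results do not reach $E_{Th}$, so they neither confirm nor contradict the oscillations found in [1] at that scale and below.

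The main new tool is a covariance identity that reduces the global correlator to a single site. Its proof uses Wegner's averaging over the diagonal [15], the fractional-moment approach to Lévy matrices [13,14], and a Bessel representation from the theory of sparse matrices [16,11]. The differential equation for the characteristic function is used as in [17].

Sec. 2 defines the model. Sec. 3 gives the covariance identity and the self-consistency equation. Sec. 4 contains the theorems and the comparison with [1], and Sec. 5 concludes. The longer proofs are in Appendices A–E.

## 2 Definitions

### 2.1 The matrix ensemble

Fix $1<\mu<2$ and put $\alpha=\mu/2$ and $\theta=2-2/\mu$. We use units with $W=1$. Let $H=H_D+H_L$ be an $N\times N$ Hermitian matrix with

$$
H_D=\mathrm{diag}(\zeta_1,\dots,\zeta_N),\qquad [H_L]_{jk}=s\,\xi_{jk}\quad(j<k),\qquad [H_L]_{jj}=0 .
$$

All the $\zeta_j$ and $\xi_{jk}$ are independent. We write $\hat f(t)=\int f(x)e^{-itx}dx$ and assume throughout:

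* **(A1)** The $\zeta_j$ have density $p$ with $\int(1+t^2)|\hat p(t)|\,dt<\infty$. The energy $E$ is fixed and $p(E)>0$.
* **(A2)** The $\xi_{jk}$ are copies of a real or complex variable $\xi$. It has the same law as $-\xi$ and $\bar\xi$, and $\mathbb P(|\xi|>x)\sim x^{-\mu}/\Gamma(1-\alpha)$.
* **(A3)** $g:=Ns^\mu\to0$.

By (A2) and the Abelian theorem for Laplace transforms,

$$
\varepsilon_\xi(x):=\sup_{0<t\le x}\big|1+t^{-\alpha}\ln\mathbb E e^{-t|\xi|^2}\big|\to0\qquad(x\to0).
$$

The ensemble of [1] has $\varepsilon_\xi\equiv0$, uniform phases, and $s=\sigma N^{-\gamma/\mu}$. An i.i.d. real diagonal $s\xi_{jj}$ can be absorbed into $\zeta_j$. This does not increase $|\hat p|$ and changes $p(E)$ by $o(1)$, so our results are unaffected.

Angular brackets denote the average over a positive variable $r$ with

$$
\langle e^{-tr}\rangle=e^{-t^\alpha},\qquad \langle r^q\rangle=\frac{\Gamma(1-q/\alpha)}{\Gamma(1-q)}\quad(q<\alpha).
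$$

With $b_q=\int(1+x^2)^{-q}dx$, define

$$
\Delta=\frac1{Np(E)},\qquad \Big(\frac{\Gamma_0}2\Big)^{\mu-1}=g\,p(E)\,b_\alpha\langle r^{1-\alpha}\rangle . \tag{2}
$$

This is the scale $\Gamma_0$ of [1,6].

### 2.2 Global DoS correlation function and cavity variables

A *test function* is a real, compactly supported function of bounded variation. Indicators of intervals are included. For a test function $f$, put

$$
\mathcal N_f=\mathrm{Tr}\,f\big((H-E)/\ell\big).
$$

The smeared correlation function is defined by

$$
\mathrm{Var}\,\mathcal N_f=\frac1{\Delta^2}\iint f\Big(\frac{E_1-E}\ell\Big)f\Big(\frac{E_2-E}\ell\Big)\,[R(E_1-E_2)-1]\,dE_1dE_2 . \tag{3}
$$

All our statements about $R$ are statements about the leading term of this variance.

We write $X^\circ=X-\mathbb EX$, $\mathrm{Cov}(X,Y)=\mathbb EX^\circ Y^\circ$ and $\mathrm{Var}X=\mathbb E|X^\circ|^2$. Constants $C,c>0$ may change from line to line. We fix $\beta\in(1/2,\alpha)$.

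Let $G(z)=(H-z)^{-1}$, $\eta=\mathrm{Im}\,z>0$ and $M=N\eta$. A superscript $(1)$ refers to the minor without row and column 1, and $G^{(1)}$ is padded with zeros. Let $h$ be the first column of $H_L$. The averages over $\zeta_1$, over $h$, and over both are $\mathbb E_\zeta$, $\mathbb E_h$ and $\mathbb E_1$. The Schur formula gives

$$
G_{11}=\frac1{\zeta_1-u},\qquad u=z+\Sigma,\qquad \Sigma=h^\dagger G^{(1)}h,\qquad \mathrm{Tr}\,G-\mathrm{Tr}\,G^{(1)}=u'(z)G_{11}. \tag{4}
$$

With $y=\mathrm{Im}\,u\ge\eta$, we have

$$
|u'|\le\frac y\eta,\qquad \sum_j|G_{jj}-G^{(1)}_{jj}|\le\frac1\eta,\qquad \mathbb E_\zeta|G_{11}|^2\le\frac Cy,\qquad \mathbb E_\zeta|G_{11}|^\alpha\le C. \tag{5}
$$

The first bound is the Schwarz–Pick inequality. The second follows from $G_{jj}-G^{(1)}_{jj}=G_{j1}G_{1j}/G_{11}$ and the Ward identity. The last two hold because $p$ is a bounded density. Finally,

$$
m(u):=\mathbb E_\zeta\frac1{\zeta_1-u}=i\int_0^\infty\hat p(t)e^{itu}dt\qquad(\mathrm{Im}\,u>0). \tag{6}
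$$

By (A1), $m$ is bounded and Lipschitz. We continue $u$ and $m$ to the lower half-plane by conjugation. The jump of $m$ at $E$ is $2\pi i\,p(E)$.

## 3 Covariance identity and self-consistency equation

The law of total covariance gives

$$
\mathrm{Cov}(G_{11},\Phi)=\mathbb E\,\mathrm{Cov}_\zeta(G_{11},\Phi)+\mathrm{Cov}(m(u),\Phi). \tag{7}
$$

The next proposition, proved in Appendix B, controls the last term.

**Proposition 1.** *Let $g$ be sufficiently small and $M\ge1$. Let $\Phi$ be a bounded function of the spectrum of $H$. Suppose $|\Phi-\Phi^{(1)}|\le L$ for a constant $L$ and some function $\Phi^{(1)}$ of the minor. Then*

$$
\big|\mathrm{Cov}(\mathrm{Tr}\,G(z),\Phi)-N\,\mathbb E\,\mathrm{Cov}_\zeta(G_{11}(z),\Phi)\big|\le CNg\big(L+M^{-\beta}\|\Phi^\circ\|_2\big). \tag{8}
$$

Take $\Phi=\overline{\mathrm{Tr}\,G(z)}$ and $L=1/\eta$. By (4) and (5), the single-site term is $O(N/\eta)$. The error is at most $CN/\eta+C\sqrt{N/\eta}\,\|\Phi^\circ\|_2$. The same bound holds for $M<1$, by (7) and the boundedness of $m$. Hence

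$$
\mathrm{Var}\,\mathrm{Tr}\,G(z)\le CN/\eta\qquad\text{for all }\eta>0. \tag{9}
$$

For non-real $z_1,z_2$, write $u_j=u(z_j)$ and $u_j'=u'(z_j)$. The single-site term is described by

$$
\mathcal T(z_1,z_2)=N\Delta\;\mathbb E_h\big[u_2'\,\mathrm{Cov}_\zeta\big(G_{11}(z_1),G_{11}(z_2)\big)\big],
$$

which is a function of the minor.

**Lemma 2.** *Let $z_1$ and $\bar z_2$ lie in the upper half-plane at bounded hyperbolic distance, with $N|\mathrm{Im}\,z_j|\ge1$. Put $\eta=\mathrm{Im}\,z_1$. Up to errors $O\big((g+|z_1-E|)/\eta\big)$ in $L^1$,*

$$
\mathcal T(z_1,z_2)=2\pi i\,\mathbb E_h\frac{u_2'}{u_1-u_2},\qquad \mathcal T(z_1,\bar z_2)=0 . \tag{10}
$$

*Proof.* For any two non-real points,

$$
\mathrm{Cov}_\zeta\big(G_{11}(z_1),G_{11}(z_2)\big)=\frac{m(u_1)-m(u_2)}{u_1-u_2}-m(u_1)m(u_2).
$$

Harnack's inequality gives $|\mathrm{Im}\,u_2|\asymp\mathrm{Im}\,u_1$. By (5), each term in (10) is therefore $O(1/\eta)$ before averaging over $h$. Also $\eta|u_2'|\le C|u_2-E|$. Since $m$ is bounded and Lipschitz on each half-plane, the errors are at most $C\eta^{-1}\min(1,|u_1-E|+|u_2-E|)$. Now use $\mathbb E\min(1,|\Sigma|)\le Cg$, proved in (A.5). ∎

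The first expression in (10) is a derivative of $\mathbb E_h\ln(u_1-u_2)$. It is thus enough to know the law of $\mathrm{Im}\,u$. For $\varkappa\ge0$, let $w=w(\varkappa)>0$ solve

$$
w^\alpha\langle r^{1-\alpha}\rangle=\big\langle(\varkappa+wr)^{1-\alpha}\big\rangle, \tag{11}
$$

and set

$$
\Lambda(\varkappa)=\big\langle\ln(\varkappa+w(\varkappa)r)\big\rangle .
$$

Equation (11) was derived heuristically in [6,1]. Its right side divided by $w^\alpha$ decreases strictly from $\infty$ to $0$ as $w$ increases. The solution is therefore unique, with $w(0)=1$ and $w(\varkappa)/\varkappa\to0$ at infinity.

Put

$$
\varepsilon=|z-E|+g+M^{-1}+\varepsilon_\xi(M^{-1}).
$$

We write $\mathcal E$ for any bound of the form $C(1+\Gamma_0/\eta)^C\varepsilon^c$, with exponents depending only on $\mu$.

**Proposition 3.** *Let $\varepsilon\le1$, $\varkappa=2\eta/\Gamma_0$, $a=(w(\varkappa)/\varkappa)^\alpha$ and $Q=\mathrm{Im}\,\Sigma/\eta$. For all $t>0$,*

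$$
\mathbb E\big|\mathbb E_he^{-tQ}-e^{-at^\alpha}\big|\le(\sqrt t+t)\,\mathcal E,\qquad 
\mathbb E\big|\mathbb E_h\ln(2y/\Gamma_0)-\Lambda(\varkappa)\big|\le\mathcal E. \tag{12}
$$

The proof is in Appendix C. Define $\Lambda_\tau(\varkappa)=\ln\tau+\Lambda(\varkappa/\tau)$ for $\tau>0$, and $\Lambda_0(\varkappa)=\ln\varkappa$.

**Proposition 4.** *The function $\Lambda$ extends holomorphically to $\mathrm{Re}\,\varkappa>0$, with $|\Lambda'(\varkappa)|\le2/\mathrm{Re}\,\varkappa$. Suppose $\Delta\ll\ell\ll1$ and $\Gamma_0/\ell\to\tau\in[0,\infty)$. For $z_j=E+\ell v_j$ with fixed $v_j$ and $\mathrm{Im}\,v_1>0>\mathrm{Im}\,v_2$,*

$$
\ell\,\mathcal T(z_1,z_2)\to2\pi\Lambda_\tau'\big(-i(v_1-v_2)\big)\quad\text{in }L^1. \tag{13}
$$

*Proof.* The random function

$$
\mathcal F_N(v_1,v_2)=\mathbb E_h\ln[-i(u_1-u_2)/\ell]
$$

is holomorphic on $\mathbb C_+\times\mathbb C_-$. By (5), $|\partial_{v_j}\mathcal F_N|\le1/|\mathrm{Im}\,v_j|$. By (12), $\mathcal F_N(v,\bar v)\to\Lambda_\tau(2\,\mathrm{Im}\,v)$ in probability.

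Every subsequence has a further subsequence along which this convergence holds almost surely on a countable dense set of $v$. A holomorphic function on $\mathbb C_+\times\mathbb C_-$ is determined by its values on the set $v_2=\bar v_1$. By Montel's theorem, $\mathcal F_N$ therefore converges locally uniformly, in probability, to a deterministic holomorphic function $\mathcal F$.

The function $(\partial_{v_1}+\partial_{v_2})\mathcal F$ vanishes on $v_2=\bar v_1$, hence everywhere. So $\mathcal F$ depends only on $v_1-v_2$. Choosing any ensemble with $1<\gamma<\mu$ and $\ell=\Gamma_0$ gives the continuation of $\Lambda$ and its derivative bound. Finally, (10) says that $\ell\mathcal T=-2\pi i\,\partial_{v_2}\mathcal F_N+o(1)$ in $L^1$. Bounded convergence gives (13). ∎

The last ingredient is proved in Appendix D.

**Lemma 5.** *Let $\Theta=\Theta_N\ge1$ satisfy $g\Theta\to0$ and $\Theta^3/(N\ell)\to0$. Put*

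$$
\mathcal G(v)=\sqrt{\Delta\ell\Theta}\;\big(\mathrm{Tr}\,G(E+\ell v)\big)^\circ .
$$

*Suppose $\ell\Theta\,\mathcal T(E+\ell v_1,E+\ell v_2)$ converges in $L^1$ to a deterministic limit $\mathcal C(v_1,v_2)$ on a finite set of non-real points closed under conjugation. On that set, $\mathcal G$ converges in law to a centred Gaussian family, and $\mathbb E\,\mathcal G(v_1)\mathcal G(v_2)\to\mathcal C(v_1,v_2)$.*

## 4 Level correlation function: results and asymptotics

We first describe the scaling function. Introduce the entire functions

$$
\phi(x)=\sum_{n\ge0}\frac{\Gamma(n\alpha+\alpha-1)}{\Gamma(\alpha-1)}\frac{(-x)^n}{n!},\qquad 
\psi(x)=-\sum_{n\ge1}\Gamma(n\alpha)\frac{(-x)^n}{n!}.
$$

With $[x^k]$ denoting a Taylor coefficient, set

$$
k_n=\frac1n\Big(\frac{\Gamma(\alpha)}{\Gamma(\theta)}\Big)^n[x^{n-1}]\big(\psi'\phi^n\big),\qquad 
K(t)=1-\sum_{n\ge1}\frac{k_n\,t^{n(\mu-1)}}{\Gamma(n(\mu-1))}. \tag{14}
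$$

In particular, $k_1=\Gamma(\alpha)^2/\Gamma(\theta)$.

**Theorem 1 (scaling function).** *Let $1<\mu<2$. The series for $K$ converges for all $t\ge0$. Its sum is nonnegative, bounded and integrable, and*

$$
\Lambda'(\varkappa)=\int_0^\infty K(t)e^{-\varkappa t}dt\qquad(\mathrm{Re}\,\varkappa>0).
$$

*The function $F(x)=\int_0^\infty K(t)\cos(xt)\,dt$ has $\int_{\mathbb R}F=\pi$ and satisfies*

$$
F(0)=\Gamma\Big(1+\frac2\mu\Big)\Big(1+\frac{\sin\pi\theta}{\pi\theta}\Big), \tag{15}
$$

$$
F(x)=(\mu-1)\,k_1|\cos\pi\alpha|\,x^{-\mu}+O(x^{1-2\mu})\qquad(x\to\infty). \tag{16}
$$

The proof is in Appendix E. Setting $\mu=2$ in (14) gives $K(t)=e^{-t}$ and $F(x)=1/(1+x^2)$, the Gaussian RP result [7].

### 4.1 Frequencies $\omega\gtrsim\Gamma_0$

**Theorem 2.** *Assume (A1)–(A3). Let $\Delta\ll\ell\ll1$ and $\Gamma_0/\ell\to\tau\in[0,\infty)$. For every test function $f$, we have $\mathbb E\mathcal N_f=(\ell/\Delta)(\int f+o(1))$. Moreover, $\sqrt{\Delta/\ell}\;\mathcal N_f^\circ$ converges in law to a centred Gaussian variable with variance*

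$$
V_\tau(f)=\int|\hat f(t)|^2K(\tau|t|)\frac{dt}{2\pi}, \tag{17}
$$

*and its variance converges to $V_\tau(f)$.*

For $\tau>0$, (17) equals $(\pi\tau)^{-1}\iint f(x)f(x')F((x-x')/\tau)\,dx\,dx'$. Comparison with (3) gives (1). Thus $K$ is the spectral form factor on the time scale $1/\Gamma_0$. For $\tau=0$, (17) is the Poisson value $\int f^2$.

*Proof.* Apply Lemma 5 with $\Theta=1$, using (10) and (13). The Fourier transform of $(x-v)^{-1}$ is an exponential supported on a half-line. By Theorem 1, the limiting covariance is therefore the bilinear form associated with (17). This proves the Gaussian limit for real finite linear combinations of the functions $(x-v)^{-1}$.

At continuity points, a test function satisfies

$$
f(x)=\frac1\pi\int f(x')\,\mathrm{Im}\frac{1}{x-x'-i}\,dx'+\frac1\pi\int_0^1dq\int df(x')\,\mathrm{Re}\frac1{x-x'-iq}. \tag{18}
$$

To check this, integrate over $q$ and then integrate by parts. The mean DoS is bounded, by (6), so almost surely no eigenvalue lies at a jump of $f$.

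By (9), $\|\mathcal G(v)\|_2\le C(\mathrm{Im}\,v)^{-1/2}$. The part $q<\delta$ of (18) thus contributes $O(\sqrt\delta)$ to $\sqrt{\Delta/\ell}\,\mathcal N_f^\circ$ in $L^2$, uniformly in $N$. By Cauchy's estimate, the rest is approximated uniformly in $N$ by Riemann sums. The same sums converge to $f$ in $L^2(\mathbb R)$, since $\|(x-v)^{-1}\|_{L^2(\mathbb R)}=(\pi/\mathrm{Im}\,v)^{1/2}$. As $K$ is bounded, $V_\tau$ is continuous on $L^2(\mathbb R)$. The limit law and the variance follow.

For the mean, $N^{-1}\mathbb E\,\mathrm{Tr}\,G=\mathbb E\,m(u)$ converges boundedly to $m(E+i0)$, by (A.5). Insert this into (18) and use $\int df=0$. ∎

Take $f=\mathbf 1_{[0,1]}$ and $\ell=x\Gamma_0$, with $\Delta\ll\Gamma_0\ll1$. The level compressibility $\mathrm{Var}\,\mathcal N_f/\mathbb E\mathcal N_f$ converges to

$$
\chi(x)=\frac2\pi\int_0^x\Big(1-\frac{x'}x\Big)F(x')\,dx'.
$$

Since $\int_0^\infty F=\pi/2$, (16) gives

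$$
1-\chi(x)\sim\frac{2k_1|\cos\pi\alpha|}{\pi(2-\mu)}\,x^{1-\mu}\qquad(x\to\infty). \tag{19}
$$

The Gaussian RP function has $1-\chi(x)\sim2\ln x/(\pi x)$. No change of energy unit identifies the two, or identifies two different values of $\mu$. The universality discussed in [8,9] therefore does not extend to Lévy hopping.

### 4.2 Domain $\omega\ll\Gamma_0$

**Theorem 3.** *Assume (A1) and (A2). Let $s=\sigma N^{-\gamma/\mu}$ with $1<\gamma<\mu$, and suppose $\varepsilon_\xi(x)=O(x^\delta)$ for some $\delta>0$. There is $c_0=c_0(\mu,\gamma,\delta)>0$ with the following property. If $N^{-c_0}\Gamma_0\le\ell\ll\Gamma_0$ and $f$ is a test function, then*

$$
\frac{\sqrt{\Delta\Gamma_0}}{\ell}\,\mathcal N_f^\circ
$$

*converges in law to a centred Gaussian variable with variance $\pi^{-1}F(0)(\int f)^2$. Its variance converges to the same value.*

By (3), the plateau in this range is $R=1+\Delta F(0)/\pi\Gamma_0$.

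*Proof.* Put $\Theta=\Gamma_0/\ell$ and consider the region $|z-E|\le C\ell$, $\eta\ge\ell/(2\Theta^2)$. There $\Gamma_0/\eta\le2N^{3c_0}$. The quantities $g$, $\Gamma_0$ and $(N\Gamma_0)^{-1}$ are negative powers of $N$. Hence there is $c_1>0$ such that, for all small enough $c_0$, the bound in (12) is at most $N^{-2c_1}$ throughout the region.

Let

$$
D(z)=\mathbb E_h\ln(2y/\Gamma_0)-\Lambda(2\eta/\Gamma_0).
$$

The function $y$ is positive and harmonic. Together with Proposition 4 and Cauchy's estimate, this gives $|\nabla^2D|\le C\eta^{-2}$. Difference quotients with step $N^{-c_1}\eta$ then give $\eta\,\mathbb E|\nabla D|\le CN^{-c_1}$ for $\eta\ge\ell/\Theta^2$.

At $z_2=\bar z_1$, the first expression in (10) equals

$$
\pi\,\mathbb E_h\big[\overline{u'}/y\big]=\pi(\partial_\eta-i\partial_{\mathrm{Re}\,z})\,\mathbb E_h\ln y .
$$

Also $\Lambda'(2\eta/\Gamma_0)\to F(0)$. After decreasing $c_0$ if necessary, (8)–(10) give

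$$
\Gamma_0\mathcal T(z,\bar z)\to2\pi F(0),\qquad \Gamma_0\mathcal T(z,z)\to0,\qquad \Delta\Gamma_0\,\mathrm{Var}\,\mathrm{Tr}\,G(z)\to2\pi F(0). \tag{20}
$$

These limits are uniform for $|z-E|\le C\ell$ and $\eta\ge\ell/\Theta^2$, and the first two hold in $L^1$. Lemma 5 applies at the points $\pm i$. It shows that $\mathrm{Im}\,\mathcal G(i)$ is asymptotically Gaussian with variance $\pi F(0)$.

The kernel $\mathbb E\,\mathcal G(v_1)\mathcal G(v_2)$ is holomorphic and locally bounded on $\mathbb C_+\times\mathbb C_-$. It tends to a constant on $v_2=\bar v_1$, hence everywhere, by Montel's theorem. Therefore $\|\mathcal G(v)-\mathcal G(i)\|_2\to0$ for each $v\in\mathbb C_+$.

Now apply (18). By (9), the part $q<\Theta^{-2}$ has norm at most

$$
C\int_0^{\Theta^{-2}}\sqrt{\Theta/q}\,dq=O(\Theta^{-1/2}).
$$

On the remaining part, (20) allows bounded convergence. Since $\int df=0$,

$$
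\frac{\sqrt{\Delta\Gamma_0}}\ell\,\mathcal N_f^\circ=\frac1\pi\Big(\int f\Big)\,\mathrm{Im}\,\mathcal G(i)+o(1)\quad\text{in }L^2 . \qquad∎
$$

### 4.3 Comparison with the local correlator

Let $\Delta\ll\Gamma_0\ll1$ and $z=E+i\varkappa\Gamma_0/2$, with $\varkappa>0$ fixed. Proposition 4 and Lemma 5 give

$$
\frac{\Delta\Gamma_0}{2\pi}\,\mathrm{Var}\sum_jG_{jj}(z)\to\Big\langle\frac{1+w'(\varkappa)r}{\varkappa+w(\varkappa)r}\Big\rangle . \tag{21}
$$

On the other hand, $\mathrm{Var}\,G_{11}=\mathbb E[\mathrm{Im}\,m(u)/y]+O(1)$. So (12) gives

$$
\frac{\Delta\Gamma_0}{2\pi}\sum_j\mathrm{Var}\,G_{jj}(z)\to\Big\langle\frac{1}{\varkappa+w(\varkappa)r}\Big\rangle . \tag{22}
$$

Equation (22) proves the imaginary-frequency formula of [6]. The term with $w'$ in (21) is exactly the contribution of distinct sites.

Let $F_{\rm loc}$ be the scaling function obtained from (22). Its value at zero is $\langle1/r\rangle=\Gamma(1+2/\mu)$. Its tail is $\alpha k_1|\cos\pi\alpha|x^{-\mu}$; see [6] or Appendix E. Thus

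$$
\frac{F(0)}{F_{\rm loc}(0)}=1+\frac{\sin\pi\theta}{\pi\theta},\qquad \lim_{x\to\infty}\frac{F(x)}{F_{\rm loc}(x)}=\theta . \tag{23}
$$

At $\mu=3/2$ these ratios are about $1.41$ and $0.67$.

The high-frequency formula of [1] has the form (22), with $2w$ in place of $w$. That factor halves the plateau and multiplies the tail by $2^{\mu/2}$, so it enlarges both discrepancies. The same halved plateau enters the low-frequency formula of [1].

Redefining $\Gamma_0$ cannot turn $F_{\rm loc}$ into $F$. The product $F(0)^{\mu-1}\lim x^\mu F(x)$ is independent of the energy unit, and its ratio for the two functions is

$$
\theta\Big(1+\frac{\sin\pi\theta}{\pi\theta}\Big)^{\mu-1}<\theta+\frac{\sin\pi\theta}\pi<1 .
$$

## 5 Discussion and Conclusions

At the miniband scale, level fluctuations in the Lévy-RP ensemble are Gaussian, with form factor (14). Within (A1)–(A3), the scaling function depends only on $\mu$. In particular it is the same for real and complex matrices. The plateau is determined by the mean decay time together with the frequency derivative of the width.

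Two heuristic remarks, which are not used in the proofs, help to explain the result.

First, a pair of sites coupled by $h$ turns a bare spacing $d$ into $\sqrt{d^2+4|h|^2}$. For $\omega\gg\Gamma_0$, isolated pairs suggest

$$
R(\omega)-1\approx\mathbb E\Big[\frac{\mathbf 1_{2|h|<\omega}}{\sqrt{1-4|h|^2/\omega^2}}\Big]-1\approx\frac{\sqrt\pi}{|\Gamma(\frac{1-\mu}2)|}\Big(\frac{2s}\omega\Big)^\mu .
$$

By (2) and the reflection formula, this agrees with (16), including the constant.

Second, the functional integral in [1] contains a product of two source derivatives of the action, each of order $N$. Fluctuations about the saddle point can contribute to that product at order $N$, which is the order of the retained term. This is the likely origin of the missing $w'$.

It would be natural to extend Theorem 3 down to $E_{Th}$. We expect the corrected plateau to enter the crossover to Wigner–Dyson statistics, but our error bounds do not reach that scale.

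## A Averages over one row

From (A2) and $1<\mu<2$,

$$
\mathbb E\min\big(x|\xi|^2,\sqrt x\,|\xi|\big)\le Cx^\alpha,\qquad \mathbb E\min(1,x|\xi|^2)\le Cx^\alpha . \tag{A.1}
$$

Let $B\ge0$ be independent of $h$. For $0<q<\alpha$,

$$
\mathbb E_h(h^\dagger Bh)^q\le C\Big(s^\mu\sum_jB_{jj}^\alpha\Big)^{q/\alpha}. \tag{A.2}
$$

Indeed, averaging over the signs of the $h_j$ and using Jensen's inequality reduces this to diagonal $B$. In that case (A.1) gives $\mathbb P(h^\dagger Bh>x)\le Cs^\mu x^{-\alpha}\sum_jB_{jj}^\alpha$. Integrating this tail proves (A.2).

Next let $B$ be any matrix independent of $h$ and supported on $n$ indices. Put $O_B=\sum_{j\ne k}\bar h_jB_{jk}h_k$. Then

$$
\mathbb E_h|O_B|^{2\beta}\le C\big[(ns^\mu)^{2/\alpha}n^{-2}\,\mathrm{Tr}\,B^\dagger B\big]^\beta. \tag{A.3}
$$

To prove this, average over signs. This bounds the left side by $C\,\mathbb E_hS^\beta$, where $S=\sum_{j\ne k}|B_{jk}h_jh_k|^2$. Choose a uniformly random subset $I$, and let $S_I$ be the part of $S$ with $j\in I$ and $k\notin I$. Since $S_I\le S$ and $\mathbb E_IS_I=S/4$, we have $S^\beta\le4\,\mathbb E_IS_I^\beta$. For $n$ numbers $c_j\ge0$, (A.2) and Jensen's inequality give

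$$
\mathbb E_h\Big(\sum c_j|h_j|^2\Big)^\beta\le C(ns^\mu)^{\beta/\alpha}\Big(n^{-1}\sum c_j\Big)^\beta .
$$

Apply this first to the variables in $I$ and then to the others. This proves (A.3).

For the rest of this appendix and in Appendix B, assume $M\ge1$ and $g\le1$. Let $V=N^{-1}\mathrm{Im}\,\mathrm{Tr}\,G$. By (5), $|V-V^{(1)}|\le1$ and $\mathbb E_\zeta\mathrm{Im}\,G_{11}\le C$. Permutation invariance gives

$$
\mathbb EV^{k+1}=\mathbb E[\mathrm{Im}\,G_{11}\,V^k]\le C\,\mathbb E(V+2)^k .
$$

Thus all moments of $V$ and $V^{(1)}$ are bounded.

Split $\Sigma=\Sigma_d+O$, where $\Sigma_d=\sum_j|h_j|^2G^{(1)}_{jj}$. The Ward identity and (A.3) give

$$
\mathbb E_h|O|^{2\beta}\le Cg^{2\beta/\alpha}(V^{(1)}/M)^\beta . \tag{A.4}
$$

In particular $\mathbb E|O|\le Cg$. By (A.1) and (5), $\mathbb E\min(1,t|\Sigma_d|)\le Cgt^\alpha$. Hence

$$
\mathbb E\min(1,t|\Sigma|)\le Cg(1+t). \tag{A.5}
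$$

## B Proof of Proposition 1

For $\mathrm{Re}\,q\ge0$, put $\varphi(q)=N\,\mathbb E(1-e^{-qs^2|\xi|^2})$. Then $\mathrm{Re}\,\varphi\ge0$, and (A.1) gives $|\varphi(q)-\varphi(q')|\le Cg|q-q'|^\alpha$. For $t>0$ define

$$
U(t)=\varphi(-itG_{11}),\qquad Y(t)=\frac1N\sum_j\varphi(-itG_{jj}).
$$

By (5) and Jensen's inequality,

$$
\mathbb E_1|U(t)|\le Cgt^\alpha,\qquad |Y(t)-Y^{(1)}(t)|\le Cgt^\alpha M^{-\alpha}. \tag{B.1}
$$

### B.1 Averaging over the off-diagonal elements

Both $\Sigma$ and $\Sigma_d$ lie in the closed upper half-plane. Since $1<2\beta<2$, Taylor's formula gives

$$
|e^{it\Sigma}-e^{it\Sigma_d}-itOe^{it\Sigma_d}|\le C|tO|^{2\beta}.
$$

The linear term is integrable, and its $h$-average vanishes by sign symmetry.

Next, $\mathbb E_he^{it\Sigma_d}=\prod_j(1-q_j)$ with $q_j=\varphi(-itG^{(1)}_{jj})/N$. Here $|1-q_j|\le1$ and $\mathrm{Re}\,q_j\ge0$. The product therefore differs from $e^{-Y^{(1)}(t)}$ by at most

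$$
\sum_j|q_j|^2\le Cg^2t^{2\alpha}N^{-1}(V^{(1)}/\eta)^\alpha\le Cg^2t^{2\alpha}(V^{(1)}/M)^\alpha .
$$

Combining these estimates with (A.4) and (B.1),

$$
\big\|\mathbb E_he^{it\Sigma}-e^{-Y(t)}\big\|_4\le Cg(1+t^2)M^{-\beta}. \tag{B.2}
$$

### B.2 Averaging over the diagonal element

For $\mathrm{Re}\,q>0$ and $b\ge0$, we use the Laplace transform

$$
1-e^{-b/q}=\int_0^\infty e^{-qx}\sqrt{b/x}\,J_1(2\sqrt{bx})\,dx .
$$

Take $q=i(\zeta_1-u)$ and $b=ts^2|\xi|^2$. The bound $|J_1(x)|\le\min(x/2,1)$ and (A.1) give a deterministic kernel $j_t$ such that

$$
\mathbb E_1U(t)=\int_0^\infty j_t(x)\hat p(x)e^{ixz}\,\mathbb E_he^{ix\Sigma}\,dx,\qquad |j_t(x)|\le Cgt^\alpha x^{\alpha-1}. \tag{B.3}
$$

By (A1), $\int_0^\infty x^{\alpha-1}(1+x^2)|\hat p(x)|\,dx<\infty$.

### B.3 Concentration

Let $d=\sup_tt^{-\alpha}\|Y(t)^\circ\|_4$. This is finite because $|G_{jj}|\le1/\eta$. The function $e^{-q}$ is 1-Lipschitz on $\mathrm{Re}\,q\ge0$. So (B.2) and (B.3) imply

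$$
\|(\mathbb E_1U(t))^\circ\|_4\le Cgt^\alpha(d+gM^{-\beta}).
$$

Put $Z=Y(t)^\circ$ and $Z_1=Y^{(1)}(t)-\mathbb EY(t)$. By permutation invariance,

$$
\mathbb E|Z|^4=\mathbb E\big[(U-\mathbb E_1U)(\bar Z|Z|^2-\bar Z_1|Z_1|^2)\big]+\mathbb E\big[(\mathbb E_1U)^\circ\,\bar Z|Z|^2\big].
$$

Estimate the first term by (B.1) and the second by Hölder's inequality. Dividing by $t^{4\alpha}$ and taking the supremum gives

$$
d^4\le Cg^2M^{-\alpha}(d+gM^{-\alpha})^2+Cg(d+gM^{-\beta})d^3 .
$$

If $d\ge gM^{-\alpha/2}$, the right side is at most $Cg^2M^{-\alpha}d^2+Cgd^4$. For small $g$ we conclude that

$$
\|Y(t)^\circ\|_4\le Cgt^\alpha M^{-\alpha/2}. \tag{B.4}
$$

### B.4 Covariances

Let $d_\Phi=\sup_tt^{-\alpha}|\mathrm{Cov}(Y(t),\Phi)|<\infty$. We have

$$
e^{-Y}=e^{-\mathbb EY}(1-Y^\circ)+O(|Y^\circ|^2).
$$

By (B.2) and (B.4),

$$
|\mathrm{Cov}(\mathbb E_he^{it\Sigma},\Phi)|\le t^\alpha d_\Phi+Cg(1+t^2)M^{-\beta}\|\Phi^\circ\|_2 . \tag{B.5}
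$$

For any bounded $X$,

$$
\mathrm{Cov}(X,\Phi)=\mathbb E[(X-\mathbb E_1X)(\Phi-\Phi^{(1)})]+\mathrm{Cov}(\mathbb E_1X,\Phi). \tag{B.6}
$$

First take $X=U(t)$, and note that $\mathrm{Cov}(Y,\Phi)=\mathrm{Cov}(U,\Phi)$. Equations (B.1), (B.3) and (B.5) give

$$
d_\Phi\le Cg\big(L+d_\Phi+M^{-\beta}\|\Phi^\circ\|_2\big).
$$

For small $g$, the term $Cg\,d_\Phi$ can be absorbed on the left.

Now take $X=e^{it\Sigma}$ in (B.6). The first term is at most $CLg(1+t)$, by (A.5). Hence

$$
|\mathrm{Cov}(e^{it\Sigma},\Phi)|\le Cg(1+t^2)\big(L+M^{-\beta}\|\Phi^\circ\|_2\big).
$$

Integrating this by means of (6) bounds $\mathrm{Cov}(m(u),\Phi)$. Equation (7) and permutation invariance now give (8). ∎

## C Solution of the self-consistency equation

We prove Proposition 3. Write $\mathcal K$ for any bound of the form $C(1+\Gamma_0/\eta)^C$. Set

$$
g_\eta=g\eta^{1-\mu}\le\mathcal K,\qquad x_j=\eta\,\mathrm{Im}\,G_{jj}\in[0,1],\qquad S_q=\frac1M\sum_jx_j^q,\qquad A=g_\eta S_\alpha .
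$$

We have $Q=h^\dagger Bh$, where $B=\mathrm{Im}\,G^{(1)}/\eta$ satisfies $0\le B\le\eta^{-2}$ and $s^\mu\sum_jB_{jj}^\alpha=A^{(1)}$.

We also use the identities

$$
(1+Q)^{1-\alpha}=1+\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty\frac{e^{-t}(1-e^{-tQ})}{t^{2-\alpha}}\,dt,\qquad 
\ln(1+Q)=\int_0^\infty \frac{e^{-t}(1-e^{-tQ})}{t}\,dt . \tag{C.1}
$$

Substituting $x^{1/\alpha}r$ for $Q$, averaging and expanding shows that, for $x\ge0$,

$$
\phi(x)=\langle(1+x^{1/\alpha}r)^{1-\alpha}\rangle,\qquad \psi(x)=\langle\ln(1+x^{1/\alpha}r)\rangle .
$$

It also shows that $\phi$ is increasing, concave and Lipschitz on $[0,\infty)$. By (2), equation (11) becomes

$$
a=\lambda\phi(a),\qquad \lambda=p(E)b_\alpha g_\eta=\frac{\Gamma(\alpha)}{\Gamma(\theta)}\,\varkappa^{1-\mu}. \tag{C.2}
$$

Since $\phi(x)\le C(1+x^{(1-\alpha)/\alpha})$ and $(1-\alpha)/\alpha<1$, both $a$ and $\phi(a)$ are at most $\mathcal K$.

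### C.1 Moment bounds

For $1/2<q\le1$, a change of variables gives

$$
\eta^{-1}\mathbb E_\zeta x_1^q=(1+Q)^{1-q}\int\frac{p(\mathrm{Re}\,u+yx)}{(1+x^2)^q}\,dx . \tag{C.3}
$$

Let $S_q^{[n]}$ be the same sum for the $n\times n$ corner of $H$, with $s$, $\eta$ and $M$ unchanged. For $n\le N$, (C.3) and (A.2) give

$$
\mathbb ES_q^{[n]}\le C\Big(1+\big(g_\eta\,\mathbb ES_\alpha^{[n-1]}\big)^{(1-q)/\alpha}\Big).
$$

At $q=\alpha$ the exponent is less than one. Induction from $S_\alpha^{[0]}=0$ gives $\mathbb ES^{[n]}_\alpha\le\mathcal K$. Consequently, for $q\in\{\beta,\alpha,1\}$,

$$
\mathbb ES_q+\mathbb ES_q^{(1)}+\mathbb E(1+Q)^{1/2}\le\mathcal K. \tag{C.4}
$$

### C.2 The conditional law of the width

Let $I=\{j:x_j^{(1)}>M^{-1/4}\}$ and let $J$ be its complement. Then $n=|I|\le M^{5/4}S_1^{(1)}$. Put $Q_d=\sum_jB_{jj}|h_j|^2$. A subscript $I$ or $J$ means that $h$ is restricted to that set. The triangle inequality for positive quadratic forms gives

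$$
|\sqrt Q-\sqrt{Q_d}|\le\sqrt{Q_J}+\sqrt{Q_{d,J}}+|Q_I-Q_{d,I}|^{1/2}.
$$

By (A.2), the first two terms have expectation at most

$$
C\big(g_\eta M^{-(\alpha-\beta)/4}\,\mathbb ES_\beta^{(1)}\big)^{1/\mu}\le\mathcal E .
$$

The $I\times I$ block of $B$ has squared Hilbert–Schmidt norm at most $n\eta^{-4}$. By (A.3),

$$
\mathbb E_h|Q_I-Q_{d,I}|^{1/2}\le C\big[g_\eta^{2/\alpha}(n/M)^{2/\alpha-1}M^{-1}\big]^{1/4}.
$$

Since $2/\alpha-1<3$, its expectation is at most $\mathcal KM^{-1/16}$. The function $x\mapsto e^{-tx^2}$ is $\sqrt t$-Lipschitz, so

$$
\mathbb E|e^{-tQ}-e^{-tQ_d}|\le\sqrt t\,\mathcal E .
$$

Next, $ts^2B_{jj}\le t(g_\eta/M)^{1/\alpha}$. If this upper bound is at most $1/M$, independence of the $h_j$ gives

$$
|\mathbb E_he^{-tQ_d}-e^{-A^{(1)}t^\alpha}|\le\varepsilon_\xi(1/M)A^{(1)}t^\alpha .
$$

Otherwise the left side is at most $1\le t\,g_\eta^{1/\alpha}M^{1-1/\alpha}\le t\,\mathcal E$. Altogether,

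$$
\mathbb E\big|\mathbb E_he^{-tQ}-e^{-A^{(1)}t^\alpha}\big|\le(\sqrt t+t)\,\mathcal E. \tag{C.5}
$$

Because $\alpha>1/2$, this bound can be integrated in (C.1). We obtain

$$
\mathbb E\big|\mathbb E_h(1+Q)^{1-\alpha}-\phi(A^{(1)})\big|\le\mathcal E .
$$

The density $p$ is bounded and Lipschitz. For $q=\alpha$, the integral in (C.3) therefore differs from $p(E)b_\alpha$ by at most $C\min(1,|u-E|)^{\mu-1}$. Hölder's inequality, (C.4) and (A.5) give

$$
\mathbb E\big[(1+Q)^{1-\alpha}\min(1,|u-E|)^{\mu-1}\big]\le\big(\mathbb E(1+Q)^{1/2}\big)^{2-\mu}\big(\mathbb E\min(1,|u-E|)\big)^{\mu-1}\le\mathcal E .
$$

Hence

$$
\mathbb E\big|g_\eta\eta^{-1}\mathbb E_1x_1^\alpha-\lambda\phi(A^{(1)})\big|\le\mathcal E. \tag{C.6}
$$

### C.3 Closing the equation

Define the truncated sum

$$
\tilde A=\frac{g_\eta}M\sum_j\min(x_j^\alpha,M^{1-\alpha}x_j).
$$

By (5), $|\tilde A-\tilde A^{(1)}|\le g_\eta M^{-\alpha}$. By (C.4), $\mathbb E|A-\tilde A|\le g_\eta M^{\beta-\alpha}\mathbb ES_\beta\le\mathcal E$, and the same holds for the minor.

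Let $T(x)=\max(-1,\min(1,x-a))$. Permutation invariance and (C.6) give

$$
\mathbb E[A\,T(\tilde A)]=g_\eta\eta^{-1}\mathbb E[x_1^\alpha\,T(\tilde A^{(1)})]+O(\mathcal E)=\lambda\,\mathbb E[\phi(A^{(1)})T(\tilde A^{(1)})]+O(\mathcal E).
$$

Therefore

$$
\mathbb E\big[(\tilde A-\lambda\phi(\tilde A))\,T(\tilde A)\big]=O(\mathcal E).
$$

The function $x-\lambda\phi(x)$ is convex, equals $-\lambda$ at zero, and vanishes at $a$. It thus has the sign of $x-a$, and its modulus is at least $|x-a|/\phi(a)$. It follows that

$$
\mathbb E\min(|\tilde A-a|,|\tilde A-a|^2)\le\mathcal E .
$$

After decreasing the exponent $c$, we get $\mathbb E|A^{(1)}-a|\le\mathcal E$. With (C.5), this proves the first bound in (12). The second follows from (C.1), since $2y/\Gamma_0=\varkappa(1+Q)$ and $\Lambda(\varkappa)=\ln\varkappa+\psi(a)$. ∎

## D The Gaussian limit

We prove Lemma 5. Put $\nu=\sqrt{\Delta\ell\Theta}$ and $z_j=E+\ell v_j$. Let $Z=\sum_jd_j\mathcal G(v_j)$ be a real linear combination. Define $Z^{(1)}$ using the minor and the same centring constants. By (4), (5) and (9),

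$$
Z-Z^{(1)}=\nu\sum_jd_ju_j'G_{11}(z_j),\qquad |Z-Z^{(1)}|\le L:=C\sqrt{\frac{\Theta}{N\ell}},\qquad \|Z\|_2\le C\sqrt\Theta .
$$

Apply Proposition 1, or its complex conjugate, at each $z_j$. Take $\Phi=Z$, or $\Phi=e^{itZ}$ with $t$ bounded. After multiplication by $\nu$, the error in (8) is $O(g\Theta)$, because $\beta>1/2$.

The choice $\Phi=Z$ gives the convergence of the covariances. In particular,

$$
\mathbb EZ^2\to\sigma_Z^2:=\sum_{j,k}d_jd_k\,\mathcal C(v_j,v_k).
$$

For $\Phi=e^{itZ}$, expand

$$
e^{itZ}=e^{itZ^{(1)}}\big(1+it(Z-Z^{(1)})+O(L|Z-Z^{(1)}|)\big).
$$

Let $y=|\mathrm{Im}\,u_1|$. By (5) and Harnack's inequality,

$$
\mathbb E_\zeta|G_{11}(z_j)|^2\le C/y,\qquad \mathbb E_\zeta|Z-Z^{(1)}|^2\le C\nu^2y/\ell^2 .
$$

By Cauchy–Schwarz, the Taylor remainder contributes at most $CN\nu^2L/\ell=O(\Theta L)$, which tends to zero. The variable $Z^{(1)}$ depends only on the minor, so

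$$
\mathbb E[Ze^{itZ}]=it\,\mathbb E\Big[e^{itZ^{(1)}}\sum_{j,k}d_jd_k\,\ell\Theta\,\mathcal T(z_j,z_k)\Big]+o(1)=it\sigma_Z^2\,\mathbb Ee^{itZ}+o(1).
$$

The errors are uniform for bounded $t$. Solving this differential equation gives $\mathbb Ee^{itZ}\to e^{-t^2\sigma_Z^2/2}$. The Cramér–Wold theorem completes the proof. ∎

## E Evaluation of the scaling function

We prove Theorem 1. Lagrange inversion of (C.2) gives, for large $\varkappa$,

$$
\Lambda(\varkappa)=\ln\varkappa+\psi(a)=\ln\varkappa+\sum_{n\ge1}k_n\varkappa^{-n(\mu-1)},\qquad |k_n|\le C^n. \tag{E.1}
$$

By analytic continuation, (E.1) holds for all large $|\varkappa|$ with $\mathrm{Re}\,\varkappa>0$. The bound on $k_n$ shows that (14) converges for every $t$. Termwise integration shows that $\Lambda'$ is the Laplace transform of $K$ for large $\mathrm{Re}\,\varkappa$.

Proposition 4 and Lemma 5 with $\tau=1$ show that, for real $\varkappa>0$, the kernel $2\pi\Lambda'(\varkappa-i(x-x'))$ is a limit of covariance kernels. It is therefore positive semidefinite. Bochner's theorem, applied at large $\varkappa$, gives $K\ge0$.

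The Laplace transform of a nonnegative function is singular at its abscissa of convergence [18, Ch. II, §5]. Since $\Lambda'$ is holomorphic for $\mathrm{Re}\,\varkappa>0$, the Laplace representation holds on that whole half-plane. Monotone convergence gives $\int_0^\infty K=\Lambda'(0+)$.

To evaluate this limit, differentiate (11) and let $\varkappa\downarrow0$. This is justified because $r$ has all negative moments. The result is

$$
w'(0+)=\frac{1-\alpha}{2\alpha-1}\,\frac{\langle r^{-\alpha}\rangle}{\langle r^{1-\alpha}\rangle}=\frac{(1-\theta)(2-\theta)}{\theta\,\Gamma(\theta)} .
$$

Also

$$
\langle1/r\rangle=\Gamma(3-\theta)=(2-\theta)(1-\theta)\Gamma(1-\theta).
$$

Since $\Lambda'(0+)=\langle1/r\rangle+w'(0+)$, the reflection formula gives (15). In particular $K$ is integrable.

It follows that $F$ is continuous and $F(x)=\mathrm{Re}\,\Lambda'(0-ix)$. Differentiating (E.1) and taking the real part gives (16). Thus $F$ is integrable. Fourier inversion shows that $K$ is bounded and that $\int_{\mathbb R}F=\pi K(0)=\pi$. ∎

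For the local correlator, the same expansion gives

$$
\Big\langle\frac1{\varkappa+wr}\Big\rangle=\frac1\varkappa\int_0^\infty e^{-t-at^\alpha}dt=\frac1\varkappa-\alpha k_1\varkappa^{-\mu}+O(|\varkappa|^{1-2\mu}).
$$

This yields the tail of $F_{\rm loc}$ used in (23).
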